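# A SHORT CONVERGENCE PROOF FOR PROX-PENALIZATION AND SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the convergence theorems of Attouch, Czarnecki and Peypouquet for their diagonal and splitting algorithms for the inclusion $Ax+N_C(x)\ni0$. We keep their standing assumptions: solvability, maximality, non-summable steps (square-summable in the splitting case), and a summability condition on the conjugate of the penalization function. The main simplification concerns weak convergence for subdifferentials. Instead of proving that an energy converges, we compare each iterate with the last nearly optimal one. This needs only a growth condition on the parameters which is weaker than each of the original sets of conditions, and it applies unchanged to the splitting of finitely many subdifferentials. Summable errors are allowed.

## INTRODUCTION

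Consider maximal monotone operators $A_1,\dots,A_M$ on a real Hilbert space $\mathcal H$, and write $A=A_1+\dots+A_M$. Let $\Psi$ be a proper lower-semicontinuous convex function with $\min\Psi=0$, and put $C=\operatorname{argmin}\Psi$. To solve

$$Ax+N_C(x)\ni0,\tag{1}$$

two methods were proposed in [6, Attouch, Czarnecki and Peypouquet]. Both use step sizes $\lambda_n>0$ and penalization parameters $\beta_n>0$. The *diagonal algorithm* is

$$x_n=\big(I+\lambda_n(A+\beta_n\partial\Psi)\big)^{-1}x_{n-1}.\tag{2}$$

The *splitting algorithm* starts each iteration from $y_n^0=x_{n-1}$ and computes

$$\begin{cases}y_n^m=(I+\lambda_nA_m)^{-1}y_n^{m-1},& m=1,\dots,M,\\ x_n=(I+\lambda_n\beta_n\partial\Psi)^{-1}y_n^M.\end{cases}\tag{3}$$

They discretize a dynamical system of [5, Attouch and Czarnecki]. The elapsed time and the averaged iterate are

$$\tau_n=\sum_{k=1}^n\lambda_k,\qquad z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k.$$

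Under the standing assumptions of [6], recalled in Section 1.2, we prove the following for both algorithms.

- **A.** The averages $z_n$ converge weakly to a solution of (1) (Theorem 2.3).
- **B.** When some $A_m$ is strongly monotone, $x_n$ converges strongly to the unique solution (Theorem 2.4).
- **C.** When every $A_m$ is a subdifferential, $x_n$ converges weakly to a solution, provided $\{\beta_n\}$, and also $\{1/\lambda_n\}$ in the case of (3), satisfy the growth condition (5) (Theorem 2.5).

These statements contain Theorems 2.3, 2.4, 2.6, 3.3, 3.4, 3.7 and 3.9 of [6], numbered as in the preprint of March 15, 2010.

For **A** and **B** we use the mechanism of [6], which goes back to [12, Lions] and [14, Passty]. We only replace the three estimates of [6] (Lemmas 2.1, 3.1 and 3.8) by a single one.

For **C** the argument is different. In [6], each algorithm has its own energy, which is shown to be almost decreasing and whose limit is then estimated. Feasibility of the cluster points follows by a case distinction on the parameters. This takes three further lemmas (2.5, 3.5 and 3.6) and two theorems, and covers (3) only for $M=1$. Here we use one inequality twice. Tested at a solution, it shows that the time since the last nearly optimal iterate tends to zero. Tested at that iterate, it shows that the sequence has hardly moved since. No monotonicity of function values is needed, $M$ is arbitrary, and the hypotheses $\liminf\lambda_n\beta_n>0$ and $\beta_n\to\infty$ disappear. The energy method also gives information on the objective values along the whole sequence. That by-product is not part of the theorems listed above, and we do not recover it.

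Later work has extended the algorithms. Results of types **A** and **B** for more general backward penalty schemes appear in [7, Banert and Boţ]. All three types are obtained for a forward-backward extension of (2) in [9, Czarnecki, Noun and Peypouquet], where **C** in the constrained case still assumes $\liminf\lambda_n\beta_n>0$. Proximal-gradient versions with power-law parameters are treated by an energy method in [8, Boţ, Chenchene, Csetnek and Hulett]. In continuous time, [4, Attouch, Cabot and Czarnecki] give another alternative to energy arguments, based on the distance to the solution set.

The ingredients of our proof of **C** have precedents. Going back to the last index with a small gap is a device of [1, Alber, Iusem and Solodov], recently applied to cyclic proximal steps in [15, Pischke]. In those works a Lipschitz-type bound controls the variation of the function values, and no such bound is available here. Testing at an earlier iterate is familiar from last-iterate estimates; see [16, Shamir and Zhang] and [11, Lin, Rosasco, Villa and Zhou]. The resulting bound (11) is a variant of the classical $\frac12$-Hölder estimate for minimizing movements [3, Ambrosio, Gigli and Savaré].

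Section 1 collects the assumptions and Section 2 proves **A**, **B** and **C**. Section 3 gives two examples, and Section 4 deals with inexact iterates.

## 1. PRELIMINARIES

### 1.1. Convex functions and monotone operators

We write $\Gamma_0(\mathcal H)$ for the class of proper lower-semicontinuous convex functions on $\mathcal H$. Such functions are weakly lower-semicontinuous and bounded below on bounded sets. The Fenchel conjugate of $\Psi$ is $\Psi^*$. The indicator function, support function, normal cone and projection associated with $C$ are $\delta_C$, $\sigma_C$, $N_C$ and $P_C$, and $R(N_C)$ is the range of $N_C$. Recall that $x-P_Cx\in N_C(P_Cx)$ for every $x$.

The resolvents of a maximal monotone operator $T$ are everywhere defined and nonexpansive. Moreover, $0\in Tz$ exactly when $\langle w,u-z\rangle\ge0$ for all $u$ and all $w\in Tu$. In particular, $T^{-1}0$ is closed. See [10, Brézis] for these facts.

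### 1.2. Standing assumptions

Set $T=A+N_C$ and

$$e_n(p)=\beta_n\left[\Psi^*\Big(\frac p{\beta_n}\Big)-\sigma_C\Big(\frac p{\beta_n}\Big)\right].$$

As in [6], we assume throughout:

- $(H_1)$ $\mathcal S=T^{-1}0\neq\emptyset$.
- $(H_2)$ $T$ is maximal monotone.
- $(H_3)$ $\sum\lambda_n=+\infty$.
- $(H_4)$ $\sum\lambda_ne_n(p)<+\infty$ for every $p\in R(N_C)$.
- $(H_5)$ For (2), each $A+\beta_n\partial\Psi$ is maximal monotone. For (3), $\sum\lambda_n^2<+\infty$.

We refer to this list as **(H)**. If $p\in N_C(u)$, then $\sigma_C(p)=\langle p,u\rangle$, so the definition of $\Psi^*$ gives

$$\langle p,x-u\rangle\le\beta_n\Psi(x)+e_n(p)\qquad\text{for all }x\in\mathcal H.\tag{4}$$

Taking $x=u$ shows that $e_n(p)\ge0$.

For **C** we need one more notion. A positive sequence $\{b_n\}$ has *moderate growth* if there are $\theta,\kappa>0$ such that

$$b_j\le\kappa(1+\lambda_k)\,b_k\qquad\text{whenever }k<j\text{ and }\tau_j-\tau_k\le\theta.\tag{5}$$

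Remark 2.6 checks that the hypotheses of [6] imply this condition.

### 1.3. A criterion for weak convergence

The following lemma is due to [13, Opial] and [14].

**Lemma 1.1.** *Suppose that $\|x_n-u\|$ converges for every $u\in\mathcal S$. Let $\{s_n\}$ be either $\{x_n\}$ or $\{z_n\}$. If all weak cluster points of $\{s_n\}$ belong to $\mathcal S$, then $\{s_n\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* The sequence $\{s_n\}$ is bounded. Let $u,u'$ be weak cluster points. Expanding $\|x_n-u'\|^2-\|x_n-u\|^2$ shows that $\langle x_n,u-u'\rangle$ converges. Since $\tau_n\to\infty$, so does $\langle s_n,u-u'\rangle$. Hence $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, that is, $u=u'$. ∎

## 2. CONVERGENCE OF THE TWO ALGORITHMS

Let $\{x_n\}$ be generated by (2) or (3), from any $x_0\in\mathcal H$. We describe both algorithms by vectors $a_n^m\in A_my_n^m$ $(1\le m\le M)$ and $q_n\in\partial\Psi(x_n)$, and a number $d_n\ge0$ that measures the effect of splitting.

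For (2), put $y_n^m=x_n$ and $d_n=0$, and write $x_{n-1}-x_n=\lambda_n\big(\sum_ma_n^m+\beta_nq_n\big)$. For (3), put

$$\lambda_na_n^m=y_n^{m-1}-y_n^m,\qquad \lambda_n\beta_nq_n=y_n^M-x_n,\qquad d_n^2=\sum_m\|\lambda_na_n^m\|^2+\|y_n^M-x_n\|^2.$$

At most $M$ resolvent steps separate $y_n^m$ from $x_n$, so in both cases

$$\|y_n^m-x_n\|\le\sqrt M\,d_n\qquad(1\le m\le M).\tag{6}$$

Add up the identity $\|y-u\|^2-\|x-u\|^2+\|x-y\|^2=2\langle x-y,u-y\rangle$ over the resolvent steps $x\mapsto y$ of iteration $n$, and use $\langle q_n,u-x_n\rangle\le\Psi(u)-\Psi(x_n)$. For every $u\in\mathcal H$ this gives

$$\|x_n-u\|^2-\|x_{n-1}-u\|^2+d_n^2\le2\lambda_n\Big[\sum_m\langle a_n^m,u-y_n^m\rangle+\beta_n\Psi(u)-\beta_n\Psi(x_n)\Big].\tag{7}$$

All three theorems come from choices of $u$ in (7).

Let $\alpha_m\ge0$ be such that $\langle a-v,y-u\rangle\ge\alpha_m\|y-u\|^2$ whenever $a\in A_my$ and $v\in A_mu$. Except in Theorem 2.4, one can take $\alpha_m=0$.

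**Lemma 2.1.** *Assume* **(H)** *and let $w\in Tu$. There is a summable sequence $\eta_n\ge0$ such that*

$$\begin{aligned}\|x_n-u\|^2-\|x_{n-1}-u\|^2&+\tfrac12d_n^2+\lambda_n\beta_n\Psi(x_n)+2\lambda_n\sum_m\alpha_m\|y_n^m-u\|^2\\&\le2\lambda_n\langle w,u-x_n\rangle+\eta_n.\end{aligned}\tag{8}$$

*Proof.* Write $w=p+\sum_mv_m$ with $p\in N_C(u)$ and $v_m\in A_mu$, and let $c=\sqrt M\sum_m\|v_m\|$. By monotonicity and (6),

$$\sum_m\Big(\langle a_n^m,u-y_n^m\rangle+\alpha_m\|y_n^m-u\|^2\Big)\le\sum_m\langle v_m,u-y_n^m\rangle\le\langle w-p,u-x_n\rangle+cd_n.$$

Since $\Psi(u)=0$, inequality (7) bounds the left-hand side of (8) by

$$2\lambda_n\langle w,u-x_n\rangle+\lambda_n\big[\langle2p,x_n-u\rangle-\beta_n\Psi(x_n)\big]+\big[2c\lambda_nd_n-\tfrac12d_n^2\big].$$

The first bracket is at most $e_n(2p)$ by (4). The second is zero for (2) and at most $2c^2\lambda_n^2$ for (3). Now apply $(H_4)$ and $(H_5)$. ∎

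**Corollary 2.2.** *Assume* **(H)** *and let $u\in\mathcal S$. Then:*

i) *$\|x_n-u\|$ converges;*

ii) *$d_n\to0$, $\lambda_n\beta_n\Psi(x_n)\to0$, and $\|y_n^m-x_n\|\to0$ for $1\le m\le M$;*

iii) *$\sum_n\lambda_n\alpha_m\|y_n^m-u\|^2<+\infty$ for $1\le m\le M$.*

*Proof.* Take $w=0$ in (8). The nonnegative sequence $\|x_n-u\|^2+\sum_{j>n}\eta_j$ decreases at step $n$ by at least the sum of the last three terms on the left of (8). So it converges, and these terms are summable. The last assertion of ii) follows from (6). ∎

### 2.1. Ergodic convergence

**Theorem 2.3** (Type **A**). *Assume* **(H)**. *For either algorithm, $z_n$ has a weak limit, which belongs to $\mathcal S$.*

*Proof.* Let $w\in Tu$. Summing (8) gives

$$-\|x_0-u\|^2\le2\tau_n\langle w,u-z_n\rangle+\sum_{j\ge1}\eta_j.$$

Since $\tau_n\to\infty$, every weak cluster point $z$ of $\{z_n\}$ satisfies $\langle w,u-z\rangle\ge0$. Hence $z\in\mathcal S$ by $(H_2)$, and Lemma 1.1 applies. ∎

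### 2.2. The strongly monotone case

**Theorem 2.4** (Type **B**). *Assume* **(H)**, *and let some $A_m$ be strongly monotone. Then $\mathcal S$ is a single point, and for either algorithm $x_n$ converges strongly to it.*

*Proof.* Let $u\in\mathcal S$ and $\alpha_m>0$. Corollary 2.2 iii) and $(H_3)$ give $\liminf\|y_n^m-u\|=0$. By parts i) and ii), $\|x_n-u\|\to0$. This holds for every $u\in\mathcal S$, so $u$ is unique. ∎

### 2.3. The subdifferential case

**Theorem 2.5** (Type **C**). *Assume* **(H)**, *with $A_m=\partial\Phi_m$ and $\Phi_m\in\Gamma_0(\mathcal H)$ for every $m$. Suppose that $\{\beta_n\}$ has moderate growth. For algorithm (3), suppose the same of $\{1/\lambda_n\}$. Then $x_n$ has a weak limit, which belongs to $\mathcal S$.*

*Proof.* Let $\Phi=\sum_m\Phi_m$. The monotone operator $\partial(\Phi+\delta_C)$ contains $T$, so it equals $T$ by $(H_2)$. Thus $\mathcal S=\operatorname{argmin}_C\Phi$. Fix $x^*\in\mathcal S$ and add a constant to $\Phi_1$ so that $\Phi(x^*)=0$. The numbers $\varphi_n=\sum_m\Phi_m(y_n^m)$ are bounded below, because the points $y_n^m$ are bounded by Corollary 2.2.

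Let $\bar x$ be a weak cluster point of $\{x_n\}$. By Lemma 1.1, we need only show that $\bar x\in\mathcal S$. Fix $\varepsilon>0$ and set

$$p=\frac{\bar x-P_C\bar x}{\varepsilon}\in N_C(P_C\bar x),\qquad h_n=\varphi_n+\beta_n\Psi(x_n)+\frac{d_n^2}{2\lambda_n}+e_n(p).$$

Call an index $n$ *good* if $h_n\le\varepsilon$.

*Step 1: the last good index is recent.* Taking $u=x^*$ in (7) and using the subdifferential inequality, we get

$$2\lambda_nh_n\le r_{n-1}-r_n,\qquad\text{where }r_n=\|x_n-x^*\|^2+2\sum_{j>n}\lambda_je_j(p).$$

The sequence $\{r_n\}$ converges and $\sum\lambda_n=+\infty$, so there are infinitely many good indices. For large $n$, let $k=k(n)$ be the largest good index not exceeding $n$. Then $k\to\infty$, and $h_j>\varepsilon$ for $k<j\le n$. Therefore

$$2\varepsilon(\tau_n-\tau_k)\le r_k-r_n\longrightarrow0.\tag{9}$$

*Step 2: the sequence has hardly moved since then.* Take $n$ so large that $\tau_n-\tau_k\le\theta$, where $\theta,\kappa$ are constants in (5) valid for the sequences assumed to have moderate growth. For $k<j\le n$, the subdifferential inequality gives

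$$\begin{aligned}2\lambda_j\sum_m\langle a_j^m,x_k-y_j^m\rangle&\le2\lambda_j(\varphi_k-\varphi_j)+2\sum_m\langle\lambda_ja_j^m,x_k-y_k^m\rangle\\&\le2\lambda_j(\varphi_k-\varphi_j)+d_j^2+M^2d_k^2.\end{aligned}$$

The second inequality is trivial for (2). For (3) it follows from $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ and (6). Hence (7), at iteration $j$ with $u=x_k$, and then (5) yield

$$\begin{aligned}\frac{\|x_j-x_k\|^2-\|x_{j-1}-x_k\|^2}{2\lambda_j}&\le\varphi_k-\varphi_j+\beta_j\Psi(x_k)+M^2\frac{d_k^2}{2\lambda_j}\\&\le\varphi_k-\varphi_j+\kappa M^2(1+\lambda_k)\Big[\beta_k\Psi(x_k)+\frac{d_k^2}{2\lambda_k}\Big].\end{aligned}\tag{10}$$

Since $k$ is good, both $\varphi_k-\varphi_j$ and the bracket are at most $\varepsilon-\inf_i\varphi_i$. The bracket times $\lambda_k$ is bounded by Corollary 2.2 ii). So the right-hand side of (10) is at most a constant $L$ independent of $j$ and $n$. Multiplying by $2\lambda_j$, summing over $k<j\le n$ and using (9), we obtain

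$$\|x_n-x_k\|^2\le2L(\tau_n-\tau_k)\longrightarrow0.\tag{11}$$

*Step 3: passing to the limit.* Let $n$ run through a subsequence with $x_n\rightharpoonup\bar x$. By (11) and Corollary 2.2 ii), also $x_k\rightharpoonup\bar x$ and $y_k^m\rightharpoonup\bar x$. By (4),

$$\sum_m\Phi_m(y_k^m)+\langle p,x_k-P_C\bar x\rangle\le h_k\le\varepsilon.$$

Weak lower-semicontinuity now gives

$$\Phi(\bar x)+\frac1\varepsilon\|\bar x-P_C\bar x\|^2\le\varepsilon.$$

The point $\bar x$ does not depend on $\varepsilon$, and $\Phi(\bar x)>-\infty$. Letting $\varepsilon\to0$ shows that $\bar x\in C$ and $\Phi(\bar x)\le0$. Thus $\bar x\in\mathcal S$. ∎

**Remark 2.6.** Theorem 2.5 contains every case of Theorems 2.6 and 3.7 of [6].

Case i) of Theorem 2.6 there assumes $\liminf\lambda_n>0$. Then (5) is vacuous for $0<\theta<\inf_n\lambda_n$.

All the other cases assume hypothesis **(G)** of [6], which says that $b_n=\beta_n$ satisfies

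$$b_n\le(1+K\lambda_{n-1})\,b_{n-1}\tag{12}$$

for some $K$ and all large $n$. Theorem 3.7 also assumes that $1/\lambda_n-1/\lambda_{n-1}$ is bounded above, which is (12) for $b_n=1/\lambda_n$. After enlarging $K$, we may suppose that $K\ge0$ and that (12) holds for all $n\ge2$. If $k<j$ and $\tau_j-\tau_k\le1$, then

$$b_j\le(1+K\lambda_k)\,e^{K(\tau_{j-1}-\tau_k)}\,b_k\le(1+K)e^K(1+\lambda_k)\,b_k,$$

which is (5). The further conditions imposed in [6] on $\lambda_n\beta_n$ or on $\lim\beta_n$ are not needed.

## 3. EXAMPLES

### 3.1. Piecewise constant parameters

Let $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, so that $e_n(p)=\|p\|^2/(2\beta_n)$ on $R(N_C)$. Take $\lambda_n=2^{-i}$ and $\beta_n=2^i$ for $2^i\le n<2^{i+1}$. Then $(H_3)$ and $(H_4)$ hold, and $\sum\lambda_n^2<+\infty$.

Each block of indices lasts one unit of time, so $\beta_n=1/\lambda_n$ satisfies (5) with $\theta=1$ and $\kappa=2$. However, (12) at $n=2^{i+1}$ would require $K\ge2^i$. Moderate growth is therefore strictly weaker than **(G)**.

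### 3.2. Cyclic proximal steps

Take $\Psi=0$ and $\beta_n=1$, so that $(H_4)$ is automatic. Let $\Phi_1,\dots,\Phi_M\in\Gamma_0(\mathcal H)$ be such that $\sum_m\partial\Phi_m$ is maximal monotone and has a zero. Suppose that $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and that $\{1/\lambda_n\}$ has moderate growth, as for $\lambda_n=n^{-s}$ with $\frac12<s\le1$. By Theorem 2.5, Passty's iteration

$$x_n=(I+\lambda_n\partial\Phi_M)^{-1}\cdots(I+\lambda_n\partial\Phi_1)^{-1}x_{n-1}$$

converges weakly, without averaging, to a minimizer of $\sum_m\Phi_m$.

The same conclusion is proved in [15, Theorem 1.4] in Hadamard spaces and for all positive steps in $\ell^2\setminus\ell^1$, under a Lipschitz-type condition on the functions. Here the steps are more restricted, but no continuity of the functions is required.

## 4. ROBUSTNESS

Write either algorithm as $x_n=R_nx_{n-1}$. The map $R_n$ is a resolvent or a composition of resolvents, hence nonexpansive. For the same reason, the error in one iteration of (3) is at most the sum of the errors in its resolvent steps. The next statement therefore covers Propositions 5.3–5.5 of [6]. Its proof is the standard almost-orbit argument (see [2, Alvarez and Peypouquet]), included for completeness.

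**Proposition 4.1.** *Theorems 2.3, 2.4 and 2.5 hold, under their respective hypotheses, for every sequence with $\sum\|x_n-R_nx_{n-1}\|<+\infty$.*

*Proof.* Let $\rho_k=\sum_{j>k}\|x_j-R_jx_{j-1}\|$, so that $\rho_k\to0$. By nonexpansiveness, the exact sequence $R_n\cdots R_{k+1}x_k$ stays within $\rho_k$ of $x_n$ for all $n>k$. The hypotheses are preserved when the first $k$ parameters are deleted. So this exact sequence converges, in the sense of the relevant theorem, to some $\ell_k\in\mathcal S$.

For type **B**, $\ell_k$ is the unique solution and $\limsup_n\|x_n-\ell_k\|\le\rho_k$, which gives the result.

For type **A** let $s_n=z_n$, and for type **C** let $s_n=x_n$. Finitely many terms do not affect the limit of the averages, so

$$\limsup_n|\langle s_n-\ell_k,\xi\rangle|\le\rho_k\qquad\text{whenever }\|\xi\|\le1.$$

It follows that $\|\ell_k-\ell_l\|\le\rho_k+\rho_l$. Hence $\ell_k$ converges to a point $\ell$ of the closed set $\mathcal S$, and the same estimate gives $s_n\rightharpoonup\ell$. ∎

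## REFERENCES

[1] Alber Ya. I., Iusem A. N. and Solodov M. V., On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, *Math. Program.*, **81** (1998), 23–35.

[2] Alvarez F. and Peypouquet J., Asymptotic almost-equivalence of abstract evolution systems, arXiv:0904.2157.

[3] Ambrosio L., Gigli N. and Savaré G., *Gradient flows in metric spaces and in the space of probability measures*, Birkhäuser, Basel, 2005.

[4] Attouch H., Cabot A. and Czarnecki M.-O., Asymptotic behavior of nonautonomous monotone and subgradient evolution equations, arXiv:1601.00767.

[5] Attouch H. and Czarnecki M.-O., Asymptotic behavior of coupled dynamical systems with multiscale aspects, *J. Differential Equations*, **248** (2010), 1315–1344.

[6] Attouch H., Czarnecki M.-O. and Peypouquet J., Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.*, **21** (2011), 149–173. Preprint dated March 15, 2010.

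[7] Banert S. and Boţ R. I., Backward penalty schemes for monotone inclusion problems, arXiv:1407.0258.

[8] Boţ R. I., Chenchene E., Csetnek E. R. and Hulett D. A., Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics, arXiv:2505.14389.

[9] Czarnecki M.-O., Noun N. and Peypouquet J., Splitting forward-backward penalty scheme for constrained variational problems, *J. Convex Anal.*, **23** (2016), 531–565.

[10] Brézis H., *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[11] Lin J., Rosasco L., Villa S. and Zhou D.-X., Modified Fejér sequences and applications, arXiv:1510.04641.

[12] Lions P.-L., Une méthode itérative de résolution d'une inéquation variationnelle, *Israel J. Math.*, **31** (1978), 204–208.

[13] Opial Z., Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591–597.

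[14] Passty G., Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383–390.

[15] Pischke N., Weak convergence of the stochastic proximal point method in metric spaces, arXiv:2605.20805.

[16] Shamir O. and Zhang T., Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, *Proc. 30th International Conference on Machine Learning* (2013), 71–79.
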